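\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\theoremstyle{definition}
\newtheorem{remark}[lemma]{Remark}
\numberwithin{equation}{section}
\def\R{{\mathbb R}}
\def\C{{\mathbb C}}
\def\Z{{\mathbb Z}}
\def\E{{\mathbb E}}
\def\P{{\mathbb P}}
\def\one{{\mathbf 1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{On identifying smooth Gaussian fields with trends from the heights of their local maxima}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask what the height distribution of local maxima (peaks) at one point reveals about a smooth, unit-variance Gaussian field whose gradient and Hessian are jointly nondegenerate. For planar fields, stationary or not and with any trend, it determines the joint law of height and Hessian given zero gradient, up to a change of coordinates. Planar peak height distributions therefore have exactly nine parameters, or four for centered stationary fields. In every dimension, the same conclusion holds for two fields of which one has isotropic noise, provided that both have stationary noise or both are centered. Without isotropy it fails in each dimension $N\ge3$: at a given point, a centered stationary field can have the same peak height distribution as a field that is not equivalent there to any stationary one. The planar proof uses a Cauchy problem for the heat equation and the monodromy of a rational function.
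\end{abstract}

\section{Introduction}

Peak detection in smooth Gaussian noise relies on the distribution of the height of a local maximum. Let $X$ be a smooth, unit-variance Gaussian field on an open set $T\subset\R^N$. We call $m(t)=\E[X(t)]$ its trend and $X-m$ its noise. By \cite{CS15}, a peak located at $t$ exceeds the level $x$ with probability
\begin{equation}\label{eq:F}
F_t(x)=\frac{\E\big[|\det\nabla^2X(t)|\one_{\{\nabla^2X(t)\prec0\}}\one_{\{X(t)>x\}}\mid\nabla X(t)=0\big]}{\E\big[|\det\nabla^2X(t)|\one_{\{\nabla^2X(t)\prec0\}}\mid\nabla X(t)=0\big]}.
\end{equation}
The peak height density $h_t=-F_t'$ has been evaluated for isotropic fields \cite{CS15,CS18}, for nonstationary processes \cite{Cheng,ZCDS}, for a class of stationary planar fields with trends \cite{Cheng}, and recently for general Gaussian fields on surfaces \cite{CYC}.

Cheng \cite{Cheng} showed that, for a centered process on the line, $h_t$ depends on one conditional correlation only. He also remarked that a centered stationary planar field generally needs at least two parameters. This raises an inverse question: \emph{which parameters can be recovered from $h_t$?} For instance, can the curvature of a trend be mistaken for anisotropy or nonstationarity of the noise? There are two evident limitations. Formula \eqref{eq:F} involves only the law of $(X(t),\nabla^2X(t))$ given $\nabla X(t)=0$, and it is invariant under diffeomorphisms of the domain \cite{CS20}. We call two fields, each with a marked point, \emph{equivalent} if these conditional laws agree after a change of coordinates. Our results are as follows.

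In the plane there is no other limitation. Theorem \ref{thm:plane} shows that two fields have the same peak height density if and only if they are equivalent. No assumption of stationarity or symmetry is made, and the trends are arbitrary. Remark \ref{rem:count} deduces the exact number of parameters.

In any dimension, Theorem \ref{thm:iso} shows that a field with the peak height density of a field with isotropic noise is equivalent to that field, provided that both have stationary noise or both are centered. This is a pointwise converse to the invariance result of \cite{CS20}. On the other hand, Theorem \ref{thm:counter} shows that the planar theorem is false for every $N\ge3$.

The closest work, by Cheng, Yu and Cao \cite{CYC}, computes the map from the parameters to $h_t$ on surfaces, proves its continuity, and relates the support of $h_t$ to the type of degeneracy of the field. Here we study its injectivity. Fournier \cite{Fournier} identifies deformations of isotropic fields from excursion sets; such deformations are invisible to $h_t$. Identification of Gaussian parameters from the law of a maximum goes back to Anderson and Ghurye \cite{AG77}.

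Throughout, $N\ge2$, all fields have unit variance, and \emph{smooth} has the meaning it has in \cite{Cheng}. We use only that the paths are $C^2$ and that $(\nabla X(t),\nabla^2X(t))$ is nondegenerate at the marked point. The vector may become degenerate when $X(t)$ is added, as it does for Laplace eigenfunctions. We write $\phi$ for the standard normal density, and a tilde marks quantities belonging to a second field $\tilde X$.

\section{The Residual Hessian}

\subsection{Notations and basic properties}

Fix $t$, and write $m=m(t)$, $h=h_t$ and $\Lambda=\Cov(\nabla X(t))$. Differentiating $\Var X\equiv1$ shows that $X(t)$ is independent of $\nabla X(t)$ and that $\Cov(X(t),\nabla^2X(t))=-\Lambda$. Hence, given $\nabla X(t)=0$,
\begin{equation}\label{eq:R}
\Lambda^{-1/2}\nabla^2X(t)\Lambda^{-1/2}=R-\xi I,\qquad \xi=X(t)-m\sim N(0,1),
\end{equation}
where $R$ is a Gaussian symmetric matrix independent of $\xi$. We call $R$ the \emph{residual Hessian}. A change of coordinates replaces $R$ by $ORO^T$ with $O$ orthogonal, and every $O$ occurs. So two fields are equivalent exactly when
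\[
\tilde m=m\quad\text{and}\quad\tilde R\overset{d}{=}ORO^T\ \text{ for some nonrandom orthogonal } O.
\]
Substituting \eqref{eq:R} into \eqref{eq:F} gives
\begin{equation}\label{eq:g}
h(x)=\frac{\phi(x-m)g(x-m)}{\int_\R\phi(y) g(y)dy},\qquad g(x)=\E\big[\det(xI-R)\one_{\{R\prec xI\}}\big].
\end{equation}
In particular, equivalent fields have the same $h$.

Nondegeneracy of the conditional Hessian means that the traceless part of $R$ is nondegenerate. Every such pair $(m,R)$ occurs at $t=0$ for the field
\begin{equation}\label{eq:realize}
m+\tfrac12t^T(\E R)t+\frac{G(t)}{\sqrt{\Var G(t)}},\qquad G(t)=\xi+\zeta^Tt+\tfrac12t^T(R-\E R)t,
\end{equation}
where $(\xi,\zeta)$ is standard normal and independent of $R$. If the noise is stationary, let $\lambda_{ijkl}$ be its fourth spectral moments in coordinates where $\Lambda=I$. These are symmetric in all indices, and in the same coordinates
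\begin{equation}\label{eq:stat}
\E R=\nabla^2m(t),\qquad\Cov(R_{ij},R_{kl})=\lambda_{ijkl}-\delta_{ij}\delta_{kl}.
\end{equation}

\subsection{The two tails}

Let
\[
P(x)=\E\det(xI-R),\qquad\sigma_+^2=\max_{|v|=1}\Var(v^TRv),\qquad\bar\sigma^2=\Var(N^{-1}\tr R).
\]
The rate in the next lemma is familiar from error bounds for the Euler characteristic approximation \cite{TTA}. We need it as a lower bound as well.

\begin{lemma}\label{lem:right}
As $x\to\infty$, we have $g(x)-P(x)=\exp\{-x^2/(2\sigma_+^2)+o(x^2)\}$. The density $h$ determines $m$, $g$, $P$ and $\sigma_+$.
\end{lemma}

\begin{proof}
Let $\ell_1\ge\ell_2$ be the two largest eigenvalues of $R$. Then
\begin{equation}\label{eq:split}
g(x)-P(x)=\E\big[|\det(xI-R)|\one_{\{\ell_2<x\le\ell_1\}}\big]-\E\big[\det(xI-R)\one_{\{\ell_2\ge x\}}\big].
\end{equation}
The Borell--TIS inequality \cite[Theorem 2.1.1]{AT07} and H\"older's inequality give the required upper bound for the first term. For unit vectors $v\ne\pm w$, the variable $v^TRv-w^TRw$ has positive variance. By the parallelogram law and compactness, the variance of $(v^TRv+w^TRw)/2$ over orthonormal pairs has a maximum smaller than $\sigma_+^2$. The supremum of these variables is at least $\ell_2$, so the second term in \eqref{eq:split} decays at a strictly faster Gaussian rate.

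For the lower bound, let $v$ attain $\sigma_+^2$ and put $z=v^T(R-\E R)v$. Write $R=zK+R'$, with $K$ nonrandom and $R'$ independent of $z$. Then $v^TKv=1$. Cauchy--Schwarz and the positivity of variance just noted give $w^TKw<1$ for unit $w\ne\pm v$. Thus the largest eigenvalue of $K$ is $1$ and is simple. Choose $c$ with $\P(\|R'\|\le c)>0$. For large $x$, on the event $\{\|R'\|\le c,\ 1\le z-x-c\le2\}$ we have $\ell_1\ge x+1$ and $\ell_2\le x-1$, so $|\det(xI-R)|\ge1$. This event has probability $\exp\{-x^2/(2\sigma_+^2)+O(x)\}$, which proves the first assertion.

Since $g(x)\sim x^N$, we have $m=\lim_{x\to\infty}x^{-1}\log(h(x)/\phi(x))$. Then $g$ is the multiple of $h(x+m)/\phi(x)$ asymptotic to $x^N$, and $P$ is the only polynomial with $g-P\to0$. The first assertion gives $\sigma_+$.
\end{proof}

Define $\sigma_-\ge0$ by $\limsup_{x\to\infty}x^{-2}\log g(-x)=-1/(2\sigma_-^2)$, where the value $-\infty$ corresponds to $\sigma_-=0$. This number is also determined by $h$.

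\begin{lemma}\label{lem:left}
We have $\sigma_-\le\bar\sigma$, with equality if and only if the matrix $\Cov(R,\tr R)$ is a multiple of $I$.
\end{lemma}

\begin{proof}
If $S\succeq0$ and $\tr S=1$, then $R\prec-xI$ implies $\tr(SR)<-x$. By H\"older's inequality, $\sigma_-^2\le\Var(\tr(SR))$. Taking $S=I/N$ proves the inequality. If $\Cov(R,\tr R)$ has traceless part $K\ne0$, then $S=I/N-\varepsilon K$ with small $\varepsilon>0$ makes it strict. Otherwise $\tr R$ is independent of the traceless part $R^\circ$ of $R$. For large fixed $c$, the bound
\[
g(-x)\ge\P(\|R^\circ\|\le c)\,\P(N^{-1}\tr R<-x-c-1)
\]
then gives equality.
\end{proof}

\section{Planar Gaussian Random Fields}

In this section $N=2$. We first write the Laplace transform of $g$ as an integral along a weighted rational curve. We then recover the curve as a zero set of a solution of the heat equation, and finally read the parameters off the curve.

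\subsection{Notations and a Laplace transform}

We use the classical trace coordinates, as in \cite{CYC}:
\[
R=\begin{pmatrix}\eta_0+\eta_1&\eta_2\\ \eta_2&\eta_0-\eta_1\end{pmatrix},\qquad\eta=(\eta_1,\eta_2)^T.
\]
The eigenvalues of $R$ are $\eta_0\pm|\eta|$. Orthogonal conjugations fix $\eta_0$ and act on $\eta$ as the full orthogonal group. Put
\[
\mu_0=\E\eta_0,\quad\mu=\E\eta,\quad s=\Var\eta_0,\quad b=\Cov(\eta,\eta_0),\quad C=\Cov(\eta)\succ0,\quad\beta=|C^{-1}b|,
\]
and let $c_1\le c_2$ be the eigenvalues of $C$. Define
\begin{align*}
V(u)&=s-u-b^T(C+uI)^{-1}b,& W(u)&=\mu_0-\mu^T(C+uI)^{-1}b,\\
Y(u)&=\tfrac12\mu^T(C+uI)^{-1}\mu,& f(u)&=u^{3/2}\det(C+uI)^{-1/2}e^{-Y(u)}.
\end{align*}
The function $V$ is concave on $[0,\infty)$, with $V'(0)=\beta^2-1$, and $V''<0$ there if $b\ne0$. It has a unique maximizer $u_*$ on $[0,\infty)$, which is positive exactly when $\beta>1$. Write $V_*=V(u_*)$ and $W_*=W(u_*)$.

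\begin{lemma}\label{lem:laplace}
For $k>0$,
\begin{equation}\label{eq:L}
\int_\R e^{-kx}g(x)\,dx=\sqrt{\frac2\pi}\int_0^\infty f(u)\,e^{k^2V(u)/2-kW(u)}\,du.
\end{equation}
Moreover, $g$ determines $V_*$, $W_*$ and the sign of $\beta-1$.
\end{lemma}

\begin{proof}
With $r=|\eta|$, the left side equals $2k^{-3}\E[e^{-k\eta_0}e^{-kr}(1+kr)]$. Differentiating the identity $\int_0^\infty u^{-1/2}e^{-k^2u/2-r^2/(2u)}du=\sqrt{2\pi}e^{-kr}/k$ in $k$ gives
\[
k^{-3}e^{-kr}(1+kr)=\frac1{\sqrt{2\pi}}\int_0^\infty u^{1/2}e^{-k^2u/2-r^2/(2u)}\,du.
\]
Tilting by $e^{-k\eta_0}$ moves the mean of $\eta$ to $\mu-kb$, so
\[
\E\, e^{-k\eta_0-r^2/(2u)}=\frac{u\,e^{-k\mu_0+k^2s/2}}{\sqrt{\det(C+uI)}}\exp\big\{-\tfrac12(\mu-kb)^T(C+uI)^{-1}(\mu-kb)\big\}.
\]
Tonelli's theorem now yields \eqref{eq:L}.

Apply Laplace's method as $k\to\infty$, substituting $u=y/k^2$ if $\beta<1$ and $u=u_*+y/k$ otherwise. Then \eqref{eq:L} is asymptotic to a positive multiple of $k^{-\alpha}e^{k^2V_*/2-kW_*}$, where $\alpha=5$, $5/2$ or $1$ according as $\beta<1$, $\beta=1$ or $\beta>1$. This proves the last assertion.
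\end{proof}

\subsection{An associated heat equation}

Put $\theta(u)=V_*-V(u)$. Given a local holomorphic branch $u(\tau)$ of $\theta^{-1}$ avoiding $0,-c_1,-c_2$, and a choice of the sign of $f$, let
\[
p(\tau)=f(u(\tau))u'(\tau),\qquad w(\tau)=W(u(\tau))-W_*,
\]
and define
\begin{equation}\label{eq:U}
U(x,\tau)=\sum_{n=0}^\infty\frac{2^n}{(2n+1)!}\,\partial_\tau^n\big[p(\tau)(x-w(\tau))^{2n+1}\big].
\end{equation}
This is the classical series for the noncharacteristic Cauchy problem of the heat equation; see \cite{Hill}. If $|p|\le p_0$ and $|x-w|\le w_0$ on the disc of radius $\delta$ about $\tau$, Cauchy's estimates bound the $n$th terms of $U$ and $U_x$ by
\begin{equation}\label{eq:cauchy}
\frac{p_0w_0\,n!}{(2n+1)!}\Big(\frac{2w_0^2}\delta\Big)^n\qquad\text{and}\qquad\frac{p_0\,n!}{(2n)!}\Big(\frac{2w_0^2}\delta\Big)^n.
\end{equation}
So $U$ is entire in $x$ and continues analytically in $\tau$ together with $p$ and $w$. Termwise differentiation gives
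\begin{equation}\label{eq:heat}
U_\tau=\tfrac12U_{xx},\qquad U(w(\tau),\tau)=0,\qquad U_x(w(\tau),\tau)=p(\tau).
\end{equation}

Let $u^+(\tau)>u_*$ be the real branch, which is analytic for all $\tau>0$. If $\beta>1$, let $u^-(\tau)\in(0,u_*)$ be the other positive branch, defined for $0<\tau<\theta(0)$. Taking $f>0$, we obtain $p^\pm$, $w^\pm$ and $U^\pm$. Set
\[
H=U^+\quad\text{if }\beta\le1,\qquad H=U^+-U^-\quad\text{if }\beta>1.
\]
Near $\tau=0$, these branches and their continuations around $0$ satisfy $w=O(|\tau|^{1/2})$ and $p=O(|\tau|^{-1/2})$. By \eqref{eq:cauchy} with $\delta=|\tau|/2$,
\begin{equation}\label{eq:small}
U=O(1),\qquad U_x=O(|\tau|^{-1/2})\qquad\text{for }x=O(|\tau|^{1/2}).
\end{equation}

If $\beta<1$, one turn of $\tau$ around $0$ changes the sign of $u^{3/2}$. If $\beta>1$, it exchanges $u^+$ and $u^-$. In both cases it sends $H$ to $-H$. If $\beta=1$, two turns do so. Hence $H(0,\tau)$ and $H_x(0,\tau)$ are convergent series in powers $\tau^q$, with $q\ge0$ and $q\ge-1/2$ respectively, where
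\begin{equation}\label{eq:exp}
q\in\tfrac12+\Z\quad\text{if }\beta\ne1,\qquad q\in\pm\tfrac14+\Z\quad\text{if }\beta=1.
\end{equation}
For such a series $A$, write $\mathcal IA(\tau)=\int_0^\tau A(\sigma)(\tau-\sigma)^{-1/2}d\sigma$ for its Abel integral.

\begin{lemma}\label{lem:abel}
Suppose $g=\tilde g$. Let $A=(H-\tilde H)_x(0,\cdot)$ and $B=(H-\tilde H)(0,\cdot)$. Then, for small $\tau>0$,
\begin{equation}\label{eq:abel}
\mathcal IA=-\sqrt{2\pi}\,B.
\end{equation}
If in addition $A=0$, then $H=\tilde H$.
\end{lemma}

\begin{proof}
By \eqref{eq:heat},
\[
2\frac d{d\tau}\int_0^{w(\tau)}U(x,\tau)e^{-kx-k^2\tau/2}dx=e^{-k^2\tau/2}\big[p(\tau)e^{-kw(\tau)}-U_x(0,\tau)-kU(0,\tau)\big].
\]
Integrate over $(0,\varepsilon)$, for a small fixed $\varepsilon$. The boundary term at $0$ vanishes by \eqref{eq:small}. The one at $\varepsilon$ is $O(e^{-ck^2})$ as $k\to\infty$, for some $c>0$. Since $W$ is bounded on $[0,\infty)$ and $\theta$ grows linearly, we obtain
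\[
\int_0^\infty f(u)e^{-k^2\theta(u)/2-k(W(u)-W_*)}du=\int_0^\varepsilon e^{-k^2\tau/2}\big[H_x(0,\tau)+kH(0,\tau)\big]d\tau+O(e^{-ck^2}).
\]
By Lemma \ref{lem:laplace}, the left side is the same for both fields. Therefore
\[
\int_0^\varepsilon e^{-k^2\tau/2}[A(\tau)+kB(\tau)]\,d\tau=O(e^{-ck^2}).
\]
Write $A=\sum A_q\tau^q$ and $B=\sum B_q\tau^q$. By Watson's lemma, the vanishing of the coefficient of $k^{-2q-2}$ reads
\[
\Gamma(q+1)A_q+\sqrt2\,\Gamma(q+\tfrac32)B_{q+1/2}=0.
\]
Since $\mathcal I\tau^q=\sqrt\pi\,\Gamma(q+1)\tau^{q+1/2}/\Gamma(q+\frac32)$, this is \eqref{eq:abel}. If $A=0$, then $B=0$, and the heat equation shows that all $x$-derivatives of $H-\tilde H$ vanish at $x=0$.
\end{proof}

\subsection{The case $\beta\ne1$}

\begin{lemma}\label{lem:generic}
If $g=\tilde g$ and $\beta\ne1$, then $U^+=\tilde U^+$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:laplace}, $\tilde\beta-1$ has the sign of $\beta-1$. By \eqref{eq:exp}, the left side of \eqref{eq:abel} contains only integer powers, while the right side contains none. Both sides therefore vanish, so $A=0$ and $H=\tilde H$. This settles the case $\beta<1$.

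If $\beta>1$, we have $U^+-U^-=\tilde U^+-\tilde U^-$, and we may assume $\theta(0)\le\tilde\theta(0)$. Continue this identity along the real axis and once around $\tau=\theta(0)$. This fixes $U^+$ and $\tilde U^+$. It changes the sign of $U^-$, because $u^-$ has a simple zero there. It multiplies $\tilde U^-$ by $1$ or $-1$. The factor $1$ would imply $U^-=0$, contrary to \eqref{eq:heat}. So the factor is $-1$, and adding the two identities gives $U^+=\tilde U^+$.
\end{proof}

\subsection{The case $\beta=1$}

Here the exponents \eqref{eq:exp} are compatible with \eqref{eq:abel}, and we use a second singular point. Fix a finite set $Z\subset\C$ containing $0$. Call a germ at a small positive point \emph{finitely branched} if it continues along all paths in $\C\setminus Z$ and has finitely many branches. Let $\gamma$ be a simple polygonal path from $0$ to a point $\tau_0\in Z\setminus\{0\}$, starting along the positive axis and otherwise avoiding $Z$.

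\begin{lemma}\label{lem:log}
Let $A$ be a convergent Puiseux series at $0$ with exponents greater than $-1$, and suppose that $A$ and $\mathcal IA$ are finitely branched. Let $\sum_q\alpha_q(\tau_0-\tau)^q$ be the expansion of $A$ at the end of $\gamma$, possibly with infinitely many negative exponents. Then $\alpha_{n-1/2}=0$ for all integers $n\ge0$.
\end{lemma}

\begin{proof}
Since $\gamma$ is simple, $\mathcal IA$ is continued along $\gamma$ by integrating along $\gamma$. Take a small disc about $\tau_0$ that meets $\gamma$ in a radius. The part of the integral outside the disc is holomorphic for $\tau$ in the disc. As $\tau$ turns around $\tau_0$, deform the rest of the path into an arc of the boundary circle followed by a radial segment ending at $\tau$.

Choose an even $\nu\ge2$ such that $\nu$ turns fix both $A$ and $\mathcal IA$. After $\nu$ turns the radial integral is unchanged, and the arc has gained $\nu$ full circles. The integral over these circles must therefore vanish. With $z=\tau_0-\tau$ and $y=\tau_0-\sigma$, it equals, up to sign,
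\[
\oint\sum_q\alpha_qy^{q-1/2}(1-z/y)^{-1/2}\,dy=2\pi i\nu\sum_{n\ge0}\binom{2n}n4^{-n}\alpha_{n-1/2}\,z^n.
\]
As $z$ ranges over an open set, all these coefficients vanish.
\end{proof}

Call a field \emph{exceptional} if, after an orthogonal change of $\eta$, we have $C=\operatorname{diag}(c,2c)$ and $b=(c,0)^T$ for some $c>0$.

\begin{lemma}\label{lem:critical}
If $g=\tilde g$, $\beta=1$ and $X$ is not exceptional, then $U^+=\tilde U^+$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:laplace}, $\tilde\beta=1$. Put $a=U^+_x(0,\cdot)$, so that $A=a-\tilde a$. By Lemma \ref{lem:abel}, it suffices to show $A=0$.

\emph{Step 1: a second critical point.} Use an eigenbasis of $C$. If $c_1<c_2$ and $b_1b_2\ne0$, the rational function $V$ has degree $d=3$. On $(-\infty,-c_2)$ we have $V''>0$, and $V'$ increases from $-1$ to $\infty$, so $V'$ has a simple zero $u_0$ there. Otherwise $b$ is an eigenvector of $C$, with eigenvalue $c=|b|$ because $\beta=1$. Then $V=s-u-c^2/(u+c)$ has degree $d=2$, and $V'$ has the simple zero $u_0=-2c$. Since $X$ is not exceptional, $u_0\notin\{0,-c_1,-c_2\}$ in both cases. Also $\tau_0=\theta(u_0)\ne0$, since a fiber of a map of degree at most three cannot contain two double points.

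\emph{Step 2: monodromy.} Let $Z$ consist of the finite values that $\theta$ takes at its critical points and at $0,-c_1,-c_2$, together with the corresponding values of $\tilde\theta$. Choose a sign of $f$ on each of the $d$ branches of $\theta^{-1}$. Loops in $\C\setminus Z$ then act on $M=\C^d$ by signed permutations of a basis $e_1,\dots,e_d$, transitively on the indices. Sending $e_j$ to the corresponding germ $U_x(0,\cdot)$ maps $M$ equivariantly onto a space of germs $\mathcal V$, and we arrange that $e_1\mapsto a$. Define $\tilde M$ and $\tilde{\mathcal V}$ likewise. The loops act through a finite group, so all these representations are completely reducible. The same description shows that $B$ is finitely branched.

As $\tau\to\infty$ in the right half-plane, $u^+=\tau+O(1)$, $p^+=\tau^{1/2}(1+O(1/\tau))$, and $w^+$ is bounded. So \eqref{eq:cauchy} with $\delta=\tau/2$ gives
\begin{equation}\label{eq:large}
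U^+_x(x,\tau)=\tau^{1/2}+O(\tau^{-1/2})\qquad\text{as }\tau\to+\infty,
\end{equation}
uniformly for bounded $x$. This estimate holds for every value of $\beta$. In particular $\mathcal V\ne0$.

With suitable labels and signs, the small loop $\gamma_0$ around $0$ acts by $e_1\mapsto e_2\mapsto-e_1$, and it fixes $e_3$ when $d=3$. Its eigenvalues are simple: they are $\pm i$ and, when $d=3$, also $1$. If $d=3$, some irreducible summand of $M$ therefore contains $e_3$, and transitivity shows that $M$ is irreducible. If $d=2$, then $\gamma_0$ fixes no nonzero vector. Both statements apply to $\tilde M$ as well. Consequently,
\begin{equation}\label{eq:noline}
\mathcal V+\tilde{\mathcal V}\text{ contains no invariant line on which }\gamma_0\text{ acts trivially.}
\end{equation}

Let $\gamma_1$ be the loop around $\tau_0$ obtained from a path $\gamma$ as above, and let $\Pi$ be the spectral projection onto its $(-1)$-eigenspace. On the two sheets that meet at $u_0$, this loop acts by $e_j\mapsto\epsilon e_l$, $e_l\mapsto\epsilon e_j$, with $\epsilon=\pm1$. For $d=2$ it does not commute with $\gamma_0$, so $M$ is irreducible in this case too. Hence $\mathcal V\cong M$. Moreover, $\Pi$ is a real matrix on $M$, and at least one of $j,l$ lies in $\{1,2\}$. Thus $\Pi(e_1\mp ie_2)\ne0$. Let the subscripts $\pm$ denote the parts of a series with exponents in $\pm\frac14+\Z$. These are its components in the $(\pm i)$-eigenspaces of $\gamma_0$, so we have shown that
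\begin{equation}\label{eq:nonzero}
\Pi a_+\ne0,\qquad\Pi a_-\ne0.
\end{equation}

\emph{Step 3: conclusion.} By \eqref{eq:abel}, $\mathcal IA_\pm=-\sqrt{2\pi}B_\mp$. Both $A_\pm$ and $B_\mp$ are finitely branched, being linear combinations of branches of $A$ and $B$. The projection $\Pi$ retains the exponents in $\frac12+\Z$ in the expansion at $\tau_0$. By Lemma \ref{lem:log}, $\Pi A_\pm$ is $(\tau_0-\tau)^{1/2}$ times a Laurent series with only negative powers. Such a series converges on all of $\C\setminus\{\tau_0\}$. Hence every loop multiplies $\Pi A_\pm$ by a sign, and $\gamma_0$ fixes it. By \eqref{eq:noline}, $\Pi A_\pm=0$.

It follows that $\Pi a_+=\Pi\tilde a_+$ is a nonzero element of $\mathcal V\cap\tilde{\mathcal V}$, and irreducibility gives $\mathcal V\subset\tilde{\mathcal V}$. Since $\tilde{\mathcal V}$ is irreducible or has dimension at most two, the two spaces are equal. Thus $A_\pm$ lies in the one-dimensional $(\pm i)$-eigenspace of $\gamma_0$ in $\mathcal V$, and is a multiple of $a_\pm$. Now $\Pi A_\pm=0$ and \eqref{eq:nonzero} force $A_\pm=0$.
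\end{proof}

\subsection{Identification from the height distribution}

\begin{theorem}\label{thm:plane}
Let $X$ and $\tilde X$ be smooth, unit-variance planar Gaussian fields, not necessarily stationary, with arbitrary trends. Their peak height densities at the marked points coincide if and only if $\tilde m=m$ and $\tilde R\overset{d}{=}ORO^T$ for some orthogonal matrix $O$.
\end{theorem}

\begin{proof}
Sufficiency follows from \eqref{eq:g}. Suppose $h=\tilde h$. By Lemmas \ref{lem:right} and \ref{lem:laplace}, the two fields share $m$, $g$, $P$, $\sigma_+$, $V_*$ and $W_*$.

First let both fields be exceptional. Then $\sigma_+^2=\max_{|n|=1}(s+2b^Tn+n^TCn)=s+3c$, and
\[
V_*=s-c,\qquad W_*=\mu_0-\mu_1,\qquad P(x)=(x-\mu_0)^2-|\mu|^2+s-3c.
\]
These determine $s$, $c$, $\mu_0$, $\mu_1$ and $|\mu_2|$. The reflection $\eta_2\mapsto-\eta_2$ preserves $b$ and $C$, so the fields are equivalent.

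In all other cases, Lemma \ref{lem:generic} or Lemma \ref{lem:critical}, with the fields interchanged if necessary, gives $U^+=\tilde U^+$ for all $\tau>0$. By \eqref{eq:large}, $U^+(\cdot,\tau)$ is strictly increasing on any fixed bounded interval once $\tau$ is large. It vanishes at $w^+(\tau)$ and at $\tilde w^+(\tau)$, which are both bounded. Hence $w^+=\tilde w^+$ for large $\tau$, and then $p^+=\tilde p^+$ by \eqref{eq:heat}. Writing $u=u^+(\tau)$ and $\tilde u=\tilde u^+(\tau)$, we have
\begin{equation}\label{eq:match}
V(u)=\tilde V(\tilde u),\qquad W(u)=\tilde W(\tilde u),\qquad f(u)\,du=\tilde f(\tilde u)\,d\tilde u.
\end{equation}

The algebraic functions $u$ and $\tilde u$ are meromorphic on a common compact connected Riemann surface. On it, consider the meromorphic quadratic differentials
\[
Q=\frac{u^3(du)^2}{\det(C+uI)},\qquad\tilde Q=\frac{\tilde u^3(d\tilde u)^2}{\det(\tilde C+\tilde uI)}.
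\]
By \eqref{eq:match}, $Q/\tilde Q=\exp\{2Y(u)-2\tilde Y(\tilde u)\}$. The left side has no essential singularity, so the exponent has no pole and is constant. Letting $\tau\to+\infty$ shows that the constant is zero. Thus $Y(u)=\tilde Y(\tilde u)$ and $Q=\tilde Q$.

At a pole of $u$ of order $n$, the differential $Q$ has a pole of order $3n+2\ge5$. Wherever $u$ is finite, $Q$ has at most a double pole. So $u$ and $\tilde u$ have the same poles. At each of them $u-\tilde u$ is bounded, by \eqref{eq:match} and $V(u)=s-u+O(1/u)$. Hence $u-\tilde u$ is constant. The only finite zero of the rational function $u^3/\det(C+uI)$ is $u=0$, so $Q=\tilde Q$ forces $u=\tilde u$.

The functions $\det(C+uI)$, $V$, $W$ and $Y$ are therefore the same for both fields. They determine $s$, $\mu_0$ and the eigenvalues of $C$ with multiplicities. For each eigenvalue $c$, the residues of $V$, $W$ and $Y$ at $-c$ give the Gram matrix of the projections of $b$ and $\mu$ onto the eigenspace. Matching these projections in each eigenspace yields an orthogonal map that carries $(C,b,\mu)$ to $(\tilde C,\tilde b,\tilde\mu)$. This map is induced by an orthogonal conjugation of $R$.
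\end{proof}

\begin{remark}\label{rem:count}
A generic equivalence class has exactly one representative with $C=\operatorname{diag}(c_1,c_2)$, $c_1<c_2$ and $b_1,b_2>0$. By Theorem \ref{thm:plane} and \eqref{eq:realize}, $h$ is then an injective function of the nine parameters
\[
(m,\mu_0,\mu_1,\mu_2,s,b_1,b_2,c_1,c_2),
\]
which range over a set with nonempty interior. By invariance of domain, $h$ cannot be expressed through fewer continuous functions of them. Centering removes the first four. Stationarity of the noise imposes $s=c_1+c_2-1$, by \eqref{eq:stat}. It imposes no other equation, since the five fourth moments of a positive spectral density can be perturbed freely with the lower moments fixed. The exact numbers of parameters are thus $9$ in general, $8$ for stationary noise with a trend, $5$ for centered fields, and $4$ for centered stationary fields.
\end{remark}

\begin{remark}
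If $R$ has a density $p_R$, then $g(x)=\int_{S\succ0}\det(S)\,p_R(xI-S)\,dS$ is real analytic. Among such fields, the conditional distribution of the peak height above any fixed threshold already determines all the parameters. We make no claim about the stability of this recovery.
\end{remark}

\section{Gaussian Random Fields in Higher Dimensions}

\subsection{The isotropic case}

If the noise is isotropic, the law of $R-\E R$ is invariant under orthogonal conjugation. We show that the two tails of $h$ detect this property. The last step of the proof follows a familiar argument with quadratic curvature invariants in spectral geometry; see \cite{Tanno}.

\begin{theorem}\label{thm:iso}
Let $X$ and $\tilde X$ be smooth, unit-variance Gaussian fields in dimension $N\ge2$, and let the law of $\tilde R-\E\tilde R$ be orthogonally invariant. Assume that either {\rm(i)} both fields have stationary noise, with arbitrary trends, or {\rm(ii)} both fields are centered. If $h=\tilde h$, then the fields are equivalent.
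\end{theorem}

\begin{proof}
By Lemma \ref{lem:right}, the fields share $m$, $P$, $\sigma_+$ and $\sigma_-$. Put
\[
\Sigma_{ijkl}=\Cov(R_{ij},R_{kl}),\qquad D_{ijkl}=\Sigma_{ikjl}-\Sigma_{iljk},\qquad D'_{jl}=\sum_iD_{ijil},\qquad\Delta=\tr D'.
\]
The tensor $D$ has the symmetries of a curvature tensor (compare \cite[Chapter 12]{AT07}). If $\Sigma^{\rm sym}$ is the full symmetrization of $\Sigma$, then
\begin{equation}\label{eq:sym}
\Sigma_{ikjl}=\Sigma^{\rm sym}_{ijkl}+\tfrac13(D_{ijkl}+D_{ilkj}).
\end{equation}
In case (i), \eqref{eq:stat} gives $D_{ijkl}=\tilde D_{ijkl}=\delta_{il}\delta_{jk}-\delta_{ik}\delta_{jl}$. In case (ii), $\Delta/2$ is the coefficient of $x^{N-2}$ in $P$. So $\Delta=\tilde\Delta$ in both cases.

The average of $\Var(v^TRv)$ over the unit sphere is
\[
\frac{\sum_{i,j}(\Sigma_{iijj}+2\Sigma_{ijij})}{N(N+2)}=\frac{3N^2\bar\sigma^2-2\Delta}{N(N+2)}.
\]
Together with Lemma \ref{lem:left}, this gives
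\[
N(N+2)\sigma_+^2\ \ge\ 3N^2\bar\sigma^2-2\Delta\ \ge\ 3N^2\sigma_-^2-2\Delta.
\]
For $\tilde R$, both inequalities are equalities by invariance. The outer terms are the same for the two fields, so both are equalities for $R$ as well. The first says that $\Var(v^TRv)=\sigma_+^2|v|^4$ for all $v$, whence $\Sigma^{\rm sym}=\tilde\Sigma^{\rm sym}$. By Lemma \ref{lem:left}, the second says that $\sum_i\Sigma_{iijl}$ is a multiple of $\delta_{jl}$.

In case (i), \eqref{eq:sym} now gives $\Sigma=\tilde\Sigma$. The entries of $R-\xi I$ have the fully symmetric covariance $\lambda_{ijkl}$. In Wick's expansion of $\E\det(xI-R+\xi I)$, the terms containing a covariance therefore cancel under a transposition of two columns. Hence
\[
\int_\R P(x+y)\phi(y)\,dy=\det(xI-\E R).
\]
So $\E R$ and $\E\tilde R$ have the same eigenvalues. As $\Sigma$ is invariant, the fields are equivalent.

In case (ii), contracting $\Sigma^{\rm sym}$ shows that $\sum_i\Sigma_{ijil}$ is also a multiple of $\delta_{jl}$. Hence $D'=(\Delta/N)I=\tilde D'$, and $D-\tilde D$ is a curvature tensor with zero Ricci contraction. Such a tensor vanishes if $N\le3$. For $N\ge4$, it is orthogonal to $\tilde D$, which is a multiple of $\delta_{ik}\delta_{jl}-\delta_{il}\delta_{jk}$. By Wick's formula, the coefficient of $x^{N-4}$ in $P$ is
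\[
\frac1{32}\sum\delta^{i_1i_2i_3i_4}_{j_1j_2j_3j_4}D_{i_1i_2j_1j_2}D_{i_3i_4j_3j_4}=\frac18\big(|D|^2-4|D'|^2+\Delta^2\big),
\]
where $\delta$ is the generalized Kronecker symbol and $|\cdot|^2$ is the sum of squared entries. Since $P=\tilde P$, we get $|D-\tilde D|^2=|D|^2-|\tilde D|^2=0$. By \eqref{eq:sym}, $\Sigma=\tilde\Sigma$.
\end{proof}

\begin{remark}
In case (i), the theorem says that, once $\Lambda$ is normalized to $I$, the fourth spectral moments of $X$ are isotropic. These moments, the value $m(t)$ and the eigenvalues of $\nabla^2m(t)$ are all determined by $h$. Nothing follows about higher spectral moments, which do not enter \eqref{eq:F}.
\end{remark}

\subsection{The nonisotropic case}

The next construction uses two pencils of matrices that are conjugate member by member, but not simultaneously. This device is borrowed from the construction of isospectral manifolds \cite{GW97}.

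\begin{theorem}\label{thm:counter}
For every $N\ge3$, there are centered, smooth, unit-variance Gaussian fields $X$ and $\tilde X$ with the same peak height density at the origin, such that $X$ is stationary and $\tilde X$ is not equivalent there to any field with stationary noise.
\end{theorem}

\begin{proof}
Let $E_{ij}$ be the matrix units, and put
\[
A_1=E_{11}-E_{22},\quad A_2=E_{12}+E_{21},\qquad\tilde A_1=E_{13}+E_{31},\quad\tilde A_2=E_{23}+E_{32}.
\]
Let $X$ have spectral density $(1+\cos4\vartheta)\prod_j\phi(\omega_j)$, where $\vartheta$ is the polar angle of $(\omega_1,\omega_2)$. Then $\Lambda=I$, and the fourth spectral moment in direction $v$ is $3|v|^4+\frac12\operatorname{Re}(v_1+iv_2)^4$. By \eqref{eq:stat}, for symmetric $S$,
\begin{equation}\label{eq:var}
\Var(\tr(SR))=2\tr(S^2)+\tfrac12[\tr(SA_1)]^2-\tfrac12[\tr(SA_2)]^2.
\end{equation}
Define a centered $\tilde R$ by the same formula with $\tilde A_j$ in place of $A_j$. Both quadratic forms are at least $\tr(S^2)$, so $\tilde R$ exists and is nondegenerate. Let $\tilde X$ be the field \eqref{eq:realize} for the pair $(0,\tilde R)$.

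For each $y\in\R^2$, both $y_1A_1+y_2A_2$ and $y_1\tilde A_1+y_2\tilde A_2$ have eigenvalues $|y|,-|y|,0,\dots,0$. Let $O$ be Haar distributed on the orthogonal group, independently of $R$ and $\tilde R$. By the Cram\'er--Wold theorem, for each $S$,
\[
\big(\tr(OSO^TA_j)\big)_{j=1,2}\overset{d}{=}\big(\tr(OSO^T\tilde A_j)\big)_{j=1,2}.
\]
By \eqref{eq:var}, $O^TRO$ and $O^T\tilde RO$ then have the same characteristic function. So the eigenvalues of $R$ and $\tilde R$ have the same joint law, and $h=\tilde h$ by \eqref{eq:g}.

Finally, $\Cov(\tilde R_{11},\tilde R_{33})-\Var(\tilde R_{13})=-3/2$. For stationary noise, \eqref{eq:stat} shows that this quantity is $-1$ in every orthonormal basis.
\end{proof}

\begin{remark}
Peak heights thus decide whether a planar field is equivalent at a point to a field with stationary noise, and they do not decide this when $N\ge3$. We do not know whether two inequivalent fields that are \emph{both} stationary can share a peak height distribution when $N\ge3$. By Theorem \ref{thm:iso}, neither could be isotropic.
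\end{remark}

\end{document}
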